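# Regularity and Singularity Theorems for Polyharmonic Hemivariational Inequalities with Two Obstacles and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hemivariational inequalities for $(-\Delta)^m$, $m\ge2$, in $\mathbf R^N$, with a Lipschitz superpotential and two $C^{1,1}$ obstacles which may touch. We compute numbers $N_m$ such that every solution is of class $C^{1,1}$ in the interior if $N\le N_m$. For instance, $N_2=\infty$, $N_3=30$, $N_4=21$, $N_5=19$, and $N_m=2m+4$ for $m\ge29$. For $N>N_m$ we construct discontinuous energy minimizers between two constant obstacles, except for three pairs $(m,N)$ which remain open. For vector functions constrained to a ball, $N_m$ is the exact threshold for continuity, without exception.

**Key words:** Hemivariational inequalities, Two-obstacle problem, Polyharmonic operator, Optimal regularity, Critical dimension

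## 1. Introduction and the main results

A classical theorem of Frehse [7] says that the solution of the biharmonic problem with one smooth obstacle is locally of class $C^{1,1}$, in every dimension. Caffarelli and Friedman [2] gave a proof by potential theory, and Schild [13] treated polyharmonic inequalities with one thin obstacle. In these problems the reaction of the obstacle is a positive measure.

With a second obstacle the reaction changes sign. For this case Caffarelli, Friedman and Torelli [3] proved that the solution of the biharmonic problem is $C^{1,1}$ in dimensions $2$ and $3$, and that it need not be $C^2$ (see also the survey [5]). The plate between two rigid supports returns, with a nonmonotone adhesive force, in Section 3.4 of Panagiotopoulos, Fundo and Rădulescu [11]. There a weak solution is obtained from an existence theorem of Hartman–Stampacchia type.

That existence theorem works in every order and dimension, and we ask when its solutions are regular. Difference quotients, as in [6], lead for an operator of order $2m$ to the space $H^{m+1}$, which gives continuity only if $N\le2m+1$. We shall prove that the theorem of [3] holds in all dimensions, whereas each order above four has a finite critical dimension. To our knowledge, no discontinuous solution of a polyharmonic problem with two constant obstacles was known.

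Let $\Omega\subset\mathbf R^N$ be bounded and open, let $m\ge2$ and $k\ge1$, and let $Z(x)$, $x\in\Omega$, be closed convex subsets of a ball $\{|y|\le R\}\subset\mathbf R^k$. Put
$$K=\{v\in H^m(\Omega,\mathbf R^k):\ v(x)\in Z(x)\text{ for a.e. }x\}.$$
The case of two obstacles is $k=1$, $Z(x)=[\varphi(x),\psi(x)]$. Let $j:\Omega\times\mathbf R^k\to\mathbf R$ be a Carathéodory function such that

(j) for a.e. $x$, the function $j(x,\cdot)$ is Lipschitz on $\{|y|<R+1\}$, with a constant $L$ independent of $x$.

We write $j^0$ for the Clarke derivative in $y$, and $\nabla^m u$ for the tensor of derivatives of order $m$. Our problem is

(P) Find $u\in K$ such that, whenever $v\in K$ and $v-u$ has compact support in $\Omega$,
$$\int_\Omega\nabla^mu\cdot\nabla^m(v-u)\,dx+\int_\Omega j^0(x,u;v-u)\,dx\ge0 .$$

No boundary condition is prescribed, and all our results concern the interior. A bounded load $f$ is included by adding $-f(x)\cdot y$ to $j$.

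DEFINITION 1. *The numbers $N_m$ are given by the following table.*

| $m$ | 2 | 3 | 4 | 5 | 6 | 7, 8 | 9–12 | 13–28 | $\ge29$ |
|---|---|---|---|---|---|---|---|---|---|
| $N_m$ | $\infty$ | 30 | 21 | 19 | 20 | $2m+7$ | $2m+6$ | $2m+5$ | $2m+4$ |

THEOREM 1. *Let $N\le N_m$, let $\varphi\le\psi$ be bounded obstacles of class $C^{1,1}$, and let $j$ satisfy (j). Then every solution of (P) belongs to $C^{1,1}_{\rm loc}(\Omega)$. If $\Omega$ is the unit ball $B_1$, then*
$$\|u\|_{C^{1,1}(B_{1/2})}\le C(m,N)\left(\|\varphi\|_{C^{1,1}(B_1)}+\|\psi\|_{C^{1,1}(B_1)}+L\right).$$

THEOREM 2. *Let $N>N_m$ and $(m,N)\notin\{(3,31),(3,32),(5,20)\}$. Then (P), with $\Omega=B_1$, $\varphi=-1$, $\psi=1$ and $j=0$, has a solution $u$ with no continuous representative. This function is the unique minimizer of $\int_{B_1}|\nabla^mv|^2$ among all $v\in u+H_0^m(B_1)$ with $|v|\le1$.*

COROLLARY 1. *For two $C^{1,1}$ obstacles and under (j), interior $C^{1,1}$ regularity holds in every dimension if $m=2$, and for no $m\ge3$. It holds for every $m\ge2$ if $N\le19$, and it fails for $m=5$ whenever $N\ge21$.*

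We do not know what happens in the three cases left out of Theorem 2. For vector functions the answer is complete.

THEOREM 3. *(a) Let $N\le N_m$, let $Z(x)=Z$ be a fixed compact convex set with nonempty interior, and assume (j). Then every solution of (P) is locally Hölder continuous.*

*(b) If $N>N_m$, $k\ge2$, $Z$ is the closed unit ball and $j=0$, then (P) has a solution in $B_1$ with no continuous representative.*

REMARK 1. Of (P) and (j) we use only the consequence
$$\int\nabla^mu\cdot\nabla^m(v-u)\,dx\ge-L\int|v-u|\,dx,\tag{1}$$
valid for $v\in K$ with $v-u$ compactly supported. By Fubini's theorem, (1) persists if $u$ and $Z$ are extended to more variables so as to be independent of the new ones.

We now explain where $N_m$ comes from. Suppose $d=N-2m\ge1$. If $Y_n$ is a spherical harmonic of degree $n$, then
$$(-\Delta)^m(|x|^\lambda Y_n)=P_n(\lambda)|x|^{\lambda-2m}Y_n,\qquad P_n(\lambda)=\prod_{p=0}^{m-1}(n+2p-\lambda)(n+d+2p+\lambda).$$
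In particular,
$$P_n(i\omega)=\prod_{p=0}^{m-1}\big(\omega^2+(n+2p)(n+d+2p)-id\omega\big).\tag{2}$$
Write $P=P_0$. For $\omega>0$ we have $P(i\omega)=|P(i\omega)|e^{-i\theta(\omega)}$, where
$$\theta(\omega)=\theta_{m,d}(\omega)=\sum_{p=0}^{m-1}\arctan\frac{d\omega}{\omega^2+2p(2p+d)} .\tag{3}$$
Note that $\theta(0+)=\pi/2$ and $\theta(\infty)=0$. Thus $(-\Delta)^m$ shifts the phase of an oscillation in $\log|x|$ by $\theta$. We shall see that solutions are regular if this shift stays below $\pi$. If it exceeds $\pi$ by a small margin, the reactions of the obstacles sustain an oscillation down to the origin.

The proof of regularity combines three known ideas: weighted positivity (Maz'ya [10]), hole filling (Widman [15]), and the radial variations behind the monotonicity formulas of [4] and [1]. The bound $N\le30$ also occurs in the work of Luo, Wei and Zou [9] on the triharmonic Lane–Emden equation. Our multiplier is modelled on Popov's stability criterion [12], and the example in Theorem 2 on the periodic motions of relay systems [14].

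All three theorems rest on the following lemma. The decimals in its proof are bounds for the finite sum (3) at the stated points.

LEMMA 1. *Let $N>2m$. If $N\le N_m$, then $\sup\theta<\pi$. If $N>N_m$, then $\sup\theta>\pi$.*

*Proof.* Put $A(\lambda)=\arctan(\omega/\lambda)$, with $A(0)=\pi/2$. Then
$$\theta_{m,d}(\omega)=\sum_{p=0}^{m-1}\big(A(2p)-A(2p+d)\big)=\omega\sum_{p=0}^{m-1}\int_{2p}^{2p+d}\frac{d\lambda}{\omega^2+\lambda^2}.\tag{4}$$
Hence $\theta_{m,d}$ increases with $m$ and with $d$, and $\theta_{m,2n}=\theta_{n,2m}$. By monotonicity, the second assertion follows from Table 1.

*Table 1.*

| $(m,d)$ | (3,25) | (4,14) | (5,10) | (6,9) | (7,8) | (9,7) | (13,6) | (29,5) |
|---|---|---|---|---|---|---|---|---|
| $\omega$ | 7 | 6 | $\sqrt{32}$ | 6 | 6 | 6 | 6 | 10 |
| $\theta(\omega)>$ | 3.151 | 3.211 | 3.144 | 3.226 | 3.211 | 3.211 | 3.167 | 3.144 |

For the first assertion it suffices to prove $\theta<\pi$ pointwise. This is clear from (3) for $m=2$, and so it holds for $d=4$ by symmetry. Also $\theta_{6,8}=\theta_{4,12}$ and $\theta_{12,6}=\theta_{3,24}$. By monotonicity only the pairs $(3,24)$, $(4,13)$, $(5,9)$, $(8,7)$ and $(28,5)$ remain.

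For the first three we show that $\operatorname{Im}P(i\omega)\neq0$. With $s=\omega^2$, the quantity $-\operatorname{Im}P(i\omega)/(d\omega)$ equals, respectively,
$$3s^2-248s+5824,\qquad4\big[(s-32)^2(s+54)+81s+2844\big],$$
$$5s^4+390s^3-315s^2-110140s+14002560 .$$
The first polynomial has negative discriminant and the second is visibly positive. In the third, the last three terms have a positive sum for $s\le20$, and the middle three for $s\ge20$.

For the last two pairs we interpolate. By (4), $\theta(\omega)=\omega F(\omega^2)$, where $F(s)$ is an integral of $(s+\lambda^2)^{-1}$ against a positive measure. The Cauchy–Schwarz inequality gives $2F'^2\le FF''$, so $1/F$ is concave. If $\theta(a),\theta(b)\le M$, it follows that $1/F(\omega^2)\ge(\omega^2+ab)/(M(a+b))$ for $a\le\omega\le b$. Therefore
$$\theta(\omega)\le\frac{a+b}{2\sqrt{ab}}\max\{\theta(a),\theta(b)\},\qquad a\le\omega\le b.\tag{5}$$

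*Table 2.*

| $\omega$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 13 | 18 | 30 | 47 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\theta_{8,7}<$ | 2.62 | 2.88 | 3.03 | 3.10 | 3.11 | 3.10 | 3.05 | 3.00 | 2.93 | 2.85 | 2.70 | 2.32 | | |
| $\theta_{28,5}<$ | 2.53 | 2.78 | 2.94 | 3.03 | 3.09 | 3.12 | 3.131 | 3.135 | 3.131 | 3.121 | 3.09 | 2.97 | 2.61 | 2.14 |

By (5), $\theta<\pi$ between any two consecutive entries of a row. Beyond the last entry, $\theta\le md/\omega<\pi$. For $\omega\le2$,
$$\theta\le\theta_{m,8}=\theta_{4,2m}<\frac\pi2+\arctan1+\arctan\frac12+\arctan\frac13=\pi.\qquad\square$$

## 2. Proof of the theorems

### 2.1. A WEIGHTED INEQUALITY

Let $2m<N\le N_m$, and let $\Lambda>0$ be a constant to be chosen. For $\eta\in C_c^\infty(\mathbf R^N\setminus\{0\})$ and smooth $w$, set
$$Q_\eta(w)=\int\eta\,|x|^{2m-N}\,(w-\Lambda\,x\cdot\nabla w)\cdot(-\Delta)^mw\,dx .$$
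Integrate by parts $m$ times. The only term with $m+1$ derivatives of $w$ contains $x\cdot\nabla|\nabla^mw|^2$, and it can be integrated by parts once more. So $Q_\eta$ extends continuously to $H^m_{\rm loc}$.

Put $A_r=\{r/2<|x|<r\}$ and
$$\|w\|_r^2=\sum_{l=0}^m\int_{A_r}|x|^{2l-N}|\nabla^lw|^2dx .$$
If $\eta$ is supported in $\overline{A_r}$ and $|\nabla^l\eta|\le C_lr^{-l}$, then for each constant vector $b$,
$$|Q_\eta(w+b)|\le C\big(\|w\|_r^2+|b|\,\|w\|_r\big).\tag{6}$$

Suppose $W\in H^m(\mathbf R^N,\mathbf R^k)$ has compact support and is constant near $0$. We then write $Q(W)=Q_\eta(W)$, where $\eta=1$ near the support of $\nabla W$.

LEMMA 2. *There are $\Lambda,c>0$, depending only on $m$ and $N$, such that for all such $W$,*
$$Q(W)\ge c\sum_{l=1}^m\int|x|^{2l-N}|\nabla^lW|^2dx.\tag{7}$$

*Proof.* Write the factors in (2) as $a_p-id\omega$, and put $\varrho^2=1+n^2+\omega^2$. We have $a_0\ge n^2+\omega^2$, $a_p\ge\varrho^2$ for $p\ge1$, and $a_p\le C\varrho^2$ for all $p$. Expanding the product gives
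$$\operatorname{Re}P_n(i\omega)\ge(n^2+\omega^2)\varrho^{2m-2}-C\omega^2\varrho^{2m-2}.$$
For $\omega>0$ the argument of $P_n(i\omega)$ is $-\beta$, where $\beta=\sum_p\arctan(d\omega/a_p)\le\theta(\omega)$. Lemma 1 yields $\sin\beta\ge c\beta\ge c\,d\omega/|a_0-id\omega|$. Hence
$$-\omega\operatorname{Im}P_n(i\omega)\ge c\,\omega^2\varrho^{2m-2},$$
and both sides are even in $\omega$. For $\Lambda$ large we conclude that
$$\operatorname{Re}\big[(1+i\Lambda\omega)P_n(i\omega)\big]\ge(n^2+\omega^2)\varrho^{2m-2}.\tag{8}$$

We may take $W$ smooth. Write $x=e^t\vartheta$ with $\vartheta\in S^{N-1}$, so that $|x|^{-N}dx=dt\,d\vartheta$.

Assume first that $W=0$ near the origin. Expand $W$ in spherical harmonics and take the Fourier transform in $t$. The left side of (8) is then the symbol of $Q$. So $Q(W)$ controls
$$\|W-\overline W\|^2_{H^m(\mathbf R\times S^{N-1})}+\|\overline W{}'\|^2_{H^{m-1}(\mathbf R)},$$
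where $\overline W(t)$ is the spherical mean. For $1\le l\le m$, the operator $|x|^l\nabla^l$ has order $l$ on the cylinder, has smooth coefficients independent of $t$, and annihilates constants. This gives (7).

Now let $W=b$ near the origin. Take a smooth function $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$, and put $\chi_\tau(t)=\chi(t/\tau)$. Since $P(0)=0$, for large $\tau$ we have
$$\begin{aligned}Q(\chi_\tau W)-Q(W)&=|S^{N-1}|\,|b|^2\int(\chi_\tau-\Lambda\chi_\tau')\,P(d/dt)\chi_\tau\,dt\\&=\tfrac12|S^{N-1}|\,|b|^2P'(0)+O(1/\tau).\end{aligned}$$
Here $P'(0)<0$. Moreover, the right side of (7) is at least as large for $\chi_\tau W$ as for $W$. Letting $\tau\to\infty$ proves the lemma. $\square$

### 2.2. A HÖLDER ESTIMATE

LEMMA 3. *Let $N\le N_m$, $\Omega=B_1$ and $M\ge1$. Suppose that for $x,x'\in B_1$,*
$$\{|y|\le1\}\subset Z(x)\subset\{|y|\le M\},\qquad Z(x')\subset(1+M|x-x'|)\,Z(x).\tag{9}$$
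*If $u\in K$ satisfies (1) with $L\le M$, then $\|u\|_{C^{0,\alpha}(B_{1/2})}\le C$, where $\alpha>0$ and $C$ depend only on $m,N,k,M$.*

*Proof.* Since $N_m\ge2m+1$, Remark 1 allows us to assume $N>2m$. Fix a point of $B_{3/4}$ and move the origin to it. Let $r\le r_0=\min\{1/8,1/(M\Lambda)\}$, and put
$$e(r)=\sum_{l=1}^m\int_{A_r}|x|^{2l-N}|\nabla^lu|^2dx .$$

*Step 1. We have $e(r)\le C$.*

Rescale so that $r=1$; this does not increase $L$. Let $0\le\chi\le1$ be a cutoff supported in $B_2$ and equal to $1$ on $B_1$, and put $I_l=\|\chi^l\nabla^lu\|_{L^2(B_2)}$. Testing (1) with $(1-\chi^{2m})u$ gives
$$I_m^2\le C+CI_m\sum_{l<m}I_l .$$
An integration by parts gives $I_l^2\le CI_{l-1}(I_l+I_{l+1})$ for $1\le l<m$. Hence $I_l\le\varepsilon I_m+C_\varepsilon I_0$ for $l<m$. As $I_0\le C$, all the $I_l$ are bounded.

*Step 2. An admissible variation.*

Let $\bar u$ be the mean of $u$ over $A_r$, and set
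$$\delta=M\Lambda r,\qquad y_0=\frac{1-\delta}{1+2Mr}\,\bar u,\qquad w=u-y_0 .$$
By (9) and convexity, $y_0\in(1-\delta)Z(x)$ for $|x|\le r$. Also $|y_0-\bar u|\le Cr$, so the Poincaré inequality gives
$$\|w\|_r^2\le C\big(e(r)+r^2\big).\tag{10}$$
We claim that
$$Q_\eta(w)\le Cr^{2m}\quad\text{for all }\eta\in C_c^\infty(B_r\setminus\{0\})\text{ with }0\le\eta\le1.\tag{11}$$

Put $\zeta=\eta|x|^{2m-N}$. For small $\varepsilon>0$ the map $\Phi_\varepsilon(x)=x+\varepsilon\Lambda\zeta(x)x$ is a diffeomorphism of $B_r$. Define
$$v_\varepsilon=(1-\varepsilon\zeta)\,u\circ\Phi_\varepsilon+\varepsilon\zeta y_0=y_0+(1-\varepsilon\zeta)\,w\circ\Phi_\varepsilon .$$
By (9), $u(\Phi_\varepsilon(x))\in(1+\varepsilon\zeta\delta)Z(x)$. Since
$$(1-\varepsilon\zeta)(1+\varepsilon\zeta\delta)+\varepsilon\zeta(1-\delta)\le1,$$
we have $v_\varepsilon\in K$. With $E(v)=\frac12\int|\nabla^mv|^2$, inequality (1) gives
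$$E(v_\varepsilon)-E(u)\ge-M\int|v_\varepsilon-u|\,dx .$$

After the substitution $x'=\Phi_\varepsilon(x)$, the energy $E(v_\varepsilon)$ is the integral of a quadratic form in $w,\dots,\nabla^mw$ with coefficients smooth in $(\varepsilon,x')$. So its derivative at $\varepsilon=0$ exists and is continuous in $w\in H^m$. This derivative equals $-Q_\eta(w)$ for smooth $w$, and hence for all $w$. Moreover, $(v_\varepsilon-u)/\varepsilon\to-\zeta(w-\Lambda x\cdot\nabla w)$ in $L^1$. Therefore
$$Q_\eta(w)\le M\int_{B_r}|x|^{2m-N}\big(|w|+\Lambda|x||\nabla u|\big)dx .$$
Summing over dyadic annuli and using Step 1, we obtain (11).

*Step 3. Decay of the weighted energy.*

Let $s<r/4$, and let $b$ be the mean of $w$ over $A_s$. Take a cutoff $\chi_1$ equal to $0$ for $|x|\le5s/8$ and to $1$ for $|x|\ge3s/4$. Take a cutoff $\chi_2$ equal to $1$ for $|x|\le3r/4$ and to $0$ for $|x|\ge7r/8$. Put
$$W=\chi_2\big(b+\chi_1(w-b)\big).$$
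Choose $0\le\eta\le1$ equal to $1$ for $s\le|x|\le r/2$ and supported in $\{7s/8\le|x|\le5r/8\}$. Near the support of $\nabla W$ we can write $1=\eta+\eta_1+\eta_2$, with $\eta_1$ supported in $\overline{A_s}$ and $\eta_2$ in $\overline{A_r}$. All these cutoffs are taken with the natural scale-invariant bounds.

Since $W=w$ near the support of $\eta$,
$$Q(W)=Q_\eta(w)+Q_{\eta_1}(W)+Q_{\eta_2}(W).$$
The Poincaré inequality gives $\|W-b\|_s^2\le Ce(s)$. By (6) and Step 1, it follows that $|Q_{\eta_1}(W)|\le C\sqrt{e(s)}$. By (6) and (10), $|Q_{\eta_2}(W)|\le C(e(r)+r^2)$. Now Lemma 2 and (11) yield
$$\sum_{l=1}^m\int_{s<|x|<r/2}|x|^{2l-N}|\nabla^lu|^2dx\le C\big(e(r)+r^2+\sqrt{e(s)}\big).\tag{12}$$

The right side is bounded independently of $s$. Hence
$$J(r):=\sum_{l=1}^m\int_{B_r}|x|^{2l-N}|\nabla^lu|^2dx\le C,$$
and consequently $e(s)\to0$ as $s\to0$. Passing to the limit in (12), we find
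$$J(r/2)\le C\big(J(r)-J(r/2)\big)+Cr^2 .$$
Thus $J(r/2)\le\frac C{C+1}J(r)+r^2$. Iteration gives $J(r)\le Cr^{2\alpha}$ for some $\alpha\in(0,1)$.

In particular $\int_{B_r}|\nabla u|\,dx\le Cr^{N-1+\alpha}$ on all small balls centred in $B_{3/4}$. Morrey's lemma ([8], Theorem 7.19) turns this into the $C^{0,\alpha}$ bound. $\square$

### 2.3. PROOF OF THEOREM 1

Continuity separates the two contact sets. We can then use the following lemma, whose proof follows the potential-theoretic method of [2].

LEMMA 4. *Let $u\in H^m(B_1)\cap C(B_1)$ satisfy $u\ge\varphi$ and $(-\Delta)^mu=\mu+g$, where $\mu\ge0$ is a Radon measure carried by $\{u=\varphi\}$. If $\|u\|_\infty$, $\|g\|_\infty$ and $\|\varphi\|_{C^{1,1}}$ are at most $M$, then $\|u\|_{C^{1,1}(B_{1/4})}\le C(m,N,M)$.*

*Proof.* Testing the equation with a cutoff shows that the restriction $\mu'$ of $\mu$ to $B_{3/4}$ has mass at most $C$. Let $\Gamma$ be the standard fundamental solution of $(-\Delta)^m$, and put
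$$G(x)=\begin{cases}|x|^{2m-2-N}&\text{if }N>2m-2,\\ \log(4/|x|)&\text{if }N=2m-2,\\ 1&\text{if }N<2m-2.\end{cases}$$
The function $-\Delta\Gamma$ is a fundamental solution of $(-\Delta)^{m-1}$, and the explicit formulas give
$$|\nabla^2\Gamma|\le CG,\qquad-\Delta\Gamma\ge cG-C\qquad\text{in }B_2 .$$

In $B_{3/4}$ the difference $u-\Gamma*\mu'$ is the sum of $\Gamma*(g\mathbf 1_{B_{3/4}})$ and a polyharmonic function with bounded $L^1$ norm. As $G$ is locally integrable, this difference is bounded in $C^{1,1}(B_{2/3})$. Hence, in $B_{2/3}$,
$$|\nabla^2u|\le C(1+G*\mu'),\qquad\Delta(u-\varphi)\le C_0-c\,G*\mu'.\tag{13}$$

Let $y\in B_{2/3}$ be a contact point. If $c\,G*\mu'(y)>C_0+1$, then by lower semicontinuity $\Delta(u-\varphi)\le-1$ near $y$. This is impossible, because $u-\varphi$ has a minimum at $y$. So $G*\mu'\le C$ at all such points.

Let $\mu''$ be the restriction of $\mu$ to $\overline{B_{1/2}}$, and let $x\in B_{1/4}$. Clearly $G*(\mu'-\mu'')(x)\le C$. If $\mu''\ne0$, choose a point $y$ of its support nearest to $x$. For $z$ in that support we have $|y-z|\le2|x-z|$, so $G(x-z)\le CG(y-z)$. Thus $G*\mu''(x)\le C\,G*\mu'(y)\le C$, and (13) finishes the proof. $\square$

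We now prove Theorem 1. By scaling it suffices to treat $\Omega=B_1$ with $\|\varphi\|_{C^{1,1}}+\|\psi\|_{C^{1,1}}+L\le1$. Put $h=\psi-\varphi\ge0$.

*Step 1. Points where the obstacles do not touch.*

Let $x_0\in B_{1/2}$ and $h(x_0)=\delta^2$, with $0<\delta\le1$. For $|z|\le\delta/2$ we have $0\le\delta^2+\nabla h(x_0)\cdot z+|z|^2/2$. Hence $|\nabla h(x_0)|\le9\delta/4$.

Let $\ell$ be the affine Taylor polynomial of $(\varphi+\psi)/2$ at $x_0$, and set
$$\tilde u(x)=4\delta^{-2}(u-\ell)(x_0+\delta x/8),\qquad x\in B_1 .$$
Define $\tilde\varphi$ and $\tilde\psi$ in the same way. Then $\tilde\varphi\le-1$ and $\tilde\psi\ge1$, and both have $C^{1,1}$ norm at most $5$. Since $m\ge2$, the function $\tilde u$ satisfies (1) for these obstacles, with constant $4L\delta^{-2}(\delta/8)^{2m}\le1$.

Lemma 3 applies with $M=5$. So $\tilde u$ is continuous and has oscillation less than $1$ on a ball $B_\rho$, where $\rho=\rho(m,N)$. After a change of sign we may assume $\tilde u(0)\le0$. Then $\tilde u<\tilde\psi$ in $B_\rho$.

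Small nonnegative smooth variations supported in $B_\rho$ are therefore admissible, and $(-\Delta)^m\tilde u+1$ is a positive measure there. On the open set $\{\tilde u>\tilde\varphi\}$ variations of both signs are admissible, so on this set the measure has density at most $2$. Let $\mu$ be its restriction to $\{\tilde u=\tilde\varphi\}$. Then $(-\Delta)^m\tilde u=\mu+g$ with $|g|\le1$.

Lemma 4, applied in $B_\rho$, bounds $\tilde u$ in $C^{1,1}(B_{\rho/4})$. In the original variables this gives, with $C=C(m,N)$,
$$|\nabla^2u|\le C\ \text{ a.e. near }x_0,\qquad|\nabla(u-\varphi)(x_0)|\le C\sqrt{h(x_0)} .\tag{14}$$

*Step 2. Conclusion.*

Put $z=u-\varphi$, with $z=0$ on $\{h=0\}$. If $h(x_0)=0$, then $0\le z(x)\le h(x)\le|x-x_0|^2/2$. So $z$ is differentiable at $x_0$, with zero gradient.

By (14), $\nabla z$ is continuous in $B_{1/2}$ and locally Lipschitz, with a uniform constant, on $\{h>0\}$. It vanishes elsewhere. Restricting it to segments, we see that it is Lipschitz in $B_{1/2}$ with the same constant. $\square$

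### 2.4. PROOF OF THEOREM 2

We look for a radial solution that touches the two obstacles alternately, on spheres whose radii form a geometric sequence. In this subsection $\nu$ runs over the positive odd integers. For $\omega>0$ put $T=\pi/\omega$ and
$$U(t)=-\sum_\nu\operatorname{Re}\frac{e^{i\nu\omega t}}{P(i\nu\omega)} .$$
Then $U\in C^{2m-2}(\mathbf R)$, $U(t+T)=-U(t)$, and
$$P(d/dt)U=-\sum_\nu\cos\nu\omega t=-\frac T2\sum_{n\in\mathbf Z}(-1)^n\delta_{nT}.\tag{15}$$
We shall choose $\omega$ so that
$$U'(0)=0,\qquad U(0)>0.\tag{16}$$

*Step 1. If (16) holds, then $|U|\le U(0)$.*

Write $P(\lambda)=\lambda(\lambda-2)\tilde P(\lambda)$ and $Y=\tilde P(d/dt)U'$. By (15), $Y=ce^{2t}$ on $(0,T)$ with $c\ne0$, and $Y(t+T)=-Y(t)$. So on the circle $\mathbf R/2T\mathbf Z$ the function $Y$ changes sign only at $0$ and $T$.

Up to sign, $Y$ is obtained from $U'$ by applying $2m-2$ operators $d/dt-\lambda$ with $\lambda$ real. The functions preceding $Y$ in this chain are continuous and piecewise smooth. None of them vanishes on an interval, because $Y$ does not.

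Suppose that one of them, say $V$, has four distinct zeros on the circle. Then $(e^{-\lambda t}V)'$ takes both signs on each of the four arcs between them. So the next function in the chain takes both signs on each arc, and has four zeros if it is continuous.

If $U'$ had four zeros, $Y$ would therefore take both signs on four disjoint arcs, which is false. The zeros of $U'$ come in pairs $t,t+T$, so its only zeros are $0$ and $T$. Hence $U$ is monotone between consecutive multiples of $T$, and $|U|\le U(0)$.

*Step 2. If (16) holds, the conclusion of the theorem holds in dimension $2m+d$ and in all higher dimensions.*

Let $N=2m+d$ and $u(x)=U(\log|x|)/U(0)$. Then $|u|\le1$, and $u=(-1)^n$ on the sphere $|x|=e^{nT}$. Thus $u$ has no representative continuous at $0$. Since $|\nabla^lu|\le C|x|^{-l}$ for $l\le m$ and $N>2m$, we have $u\in H^m_{\rm loc}(\mathbf R^N)$.

Let $|v|\le1$, with $w=v-u\in H^m(\mathbf R^N)$ compactly supported. The trace of $(-1)^nw$ on $|x|=e^{nT}$ is nonpositive. Let $\chi_\rho\ge0$ be a standard cutoff equal to $0$ in $B_\rho$ and to $1$ outside $B_{2\rho}$. By (15),
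$$\int\nabla^mu\cdot\nabla^m(\chi_\rho w)\,dx=-\frac T{2U(0)}\sum_n(-1)^ne^{dnT}\int_{S^{N-1}}(\chi_\rho w)(e^{nT}\vartheta)\,d\vartheta\ge0 .$$
As $N>2m$, Hardy's inequality shows that $\chi_\rho w\to w$ in $H^m$ when $\rho\to0$.

So (1) holds in $\mathbf R^N$ with $L=0$, and by Remark 1 it also holds after adding variables. In particular $u$ solves (P) in $B_1$. For $v\in u+H_0^m(B_1)$ with $|v|\le1$ we obtain
$$\int_{B_1}|\nabla^mv|^2\ge\int_{B_1}|\nabla^mu|^2+\int_{B_1}|\nabla^m(v-u)|^2 ,$$
so $u$ is the unique minimizer.

*Step 3. A sufficient condition for (16).*

Put
$$q_\nu(\omega)=\frac{\nu\,|P(i\omega)|}{|P(i\nu\omega)|}=\prod_\lambda\left(\frac{\lambda^2+\omega^2}{\lambda^2+\nu^2\omega^2}\right)^{1/2},\qquad S(\omega)=\sum_\nu q_\nu(\omega)\sin\theta(\nu\omega),$$
where $\lambda$ runs over the list $2,4,\dots,2m-2,\ d,d+2,\dots,d+2m-2$. Then
$$|P(i\omega)|\,U'(0)=\omega S(\omega),\qquad|P(i\omega)|\,U(0)=-\sum_\nu\frac{q_\nu(\omega)}\nu\cos\theta(\nu\omega).\tag{17}$$

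We claim that (16) holds for some $\omega$ if there is $\omega_1$ such that $q:=q_3(\omega_1)\le1/9$ and one of the following is true:

(a) $\theta(\omega_1)\ge\pi+3q$;

(b) $\pi\le\theta(\omega_1)\le3\pi/2$ and $S(\omega_1)<0$.

The function $\log q_\nu$ is concave in $\log\nu$ and vanishes at $\nu=1$. Writing $q=3^{-\gamma}$ with $\gamma\ge2$, we get $q_\nu(\omega_1)\le\nu^{-\gamma}\le9q/\nu^2$ for $\nu\ge3$. Also $q_\nu$ decreases in $\omega$. Hence $S$ is continuous on $[\omega_1,\infty)$, and there
$$|S(\omega)-\sin\theta(\omega)|\le\sum_{\nu\ge3}q_\nu(\omega)\le9q\Big(\frac{\pi^2}8-1\Big)<2.11\,q<\frac14 .\tag{18}$$

In case (a), choose $\omega_2\ge\omega_1$ with $\theta(\omega_2)=\pi+3q$. Then $S(\omega_2)\le-\sin3q+2.11q<0$. In case (b), put $\omega_2=\omega_1$.

By (18), $S<0$ wherever $\theta=3\pi/2$, and $S>0$ wherever $\theta=\pi/2$. Since $\theta(\infty)=0$, there is an interval in $[\omega_2,\infty)$ on which $\pi/2\le\theta\le3\pi/2$ and $S$ changes sign. At a zero of $S$ in this interval, (18) gives $|\sin\theta|<1/4$, so $\cos\theta<-0.9$. Now (17) and (18) give (16).

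*Step 4. Verification of the condition.*

Take $\omega_1$ from Table 1. The product defining $q_3$ gives the following bounds.

| $(m,d)$ | (4,14) | (6,9) | (7,8) | (9,7) | (13,6) | (29,5) |
|---|---|---|---|---|---|---|
| $q<$ | 0.017 | 0.018 | 0.018 | 0.018 | 0.003 | 0.0002 |

Comparison with Table 1 shows that (a) holds for these six pairs. It also holds for $(5,11)$, where $\theta(6)>3.274$ and $q_3(6)<0.032$.

When $m$ increases and $d$ is fixed, $\theta$ increases and $q_3$ decreases, so (a) persists. Together with Step 2, this covers all $m\ge4$ and $N>N_m$, except $(m,N)=(5,20)$.

It remains to treat $m=3$ and $N=33$, that is, $d=27$. Here $3.20<\theta(7)<3.21$ and $q_3(7)<0.08$. By (2), $S(7)$ is a positive multiple of $\sum_\nu H(49\nu^2)$, where
$$H(s)=\frac{10^9\,(3s^2-365s+7192)}{(s+4)(s+16)(s+729)(s+841)(s+961)} .$$
The terms with $\nu=1,3,5,7,9$ are less than $-1.448$, $1.005$, $0.302$, $0.083$ and $0.026$, respectively. The remaining terms add up to at most
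$$\frac{3\cdot10^9}{49^3}\sum_{\nu\ge11}\nu^{-6}\le\frac{3\cdot10^9}{49^3}\cdot\frac12\int_{10}^\infty t^{-6}dt<0.026 .$$
The total is negative, so (b) holds. $\square$

Corollary 1 follows from Theorems 1 and 2, since $\min_mN_m=N_5=19$.

### 2.5. PROOF OF THEOREM 3

(a) After a translation and a dilation in $\mathbf R^k$, the set $Z$ contains the unit ball. Lemma 3 then applies, after rescaling, to each ball in $\Omega$.

(b) By Lemma 1 there is $\omega>0$ with $\theta(\omega)=\pi$, that is, $P(i\omega)=-\kappa<0$. Put
$$u(x)=\big(\cos(\omega\log|x|),\ \sin(\omega\log|x|),\ 0,\dots,0\big).$$
Then $u\in H^m(B_1,\mathbf R^k)$, $|u|=1$, and $(-\Delta)^mu=-\kappa|x|^{-2m}u$ away from the origin.

Let $v\in K$ with $w=v-u$ compactly supported. Then $u\cdot w\le0$. With the cutoff $\chi_\rho$ used in Section 2.4,
$$\int\nabla^mu\cdot\nabla^m(\chi_\rho w)\,dx=-\kappa\int\chi_\rho|x|^{-2m}u\cdot w\,dx\ge0 .$$
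Letting $\rho\to0$, we see that $u$ solves (P). It has no representative continuous at the origin. $\square$

## 3. Applications

### 3.1. EXISTENCE OF REGULAR SOLUTIONS

Let $\Omega$ be a bounded Lipschitz domain, and assume the hypotheses of Theorem 1. Let $K_0$ be either $K$ or $K\cap(g+H_0^m(\Omega))$ for some $g\in H^m(\Omega)$, and suppose that $K_0\neq\emptyset$. We seek $u\in K_0$ satisfying the inequality in (P) for all $v\in K_0$.

We may assume that $j$ is globally Lipschitz in $y$, since its values for $|y|>R+1/2$ play no role. The principal part is monotone and continuous, and the embedding $H^m(\Omega)\subset L^2(\Omega)$ is compact. Under these conditions Theorem 2 of [11] gives a solution $u_\rho$ of the inequality on $K_0\cap\{\|v\|_{H^m}\le\rho\}$ for every large $\rho$. By the proof of Theorem 3 of [11], $u_\rho$ solves the inequality on $K_0$ as soon as $\|u_\rho\|_{H^m}<\rho$.

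Testing with a fixed element of $K_0$ bounds $\|\nabla^mu_\rho\|_2$ independently of $\rho$, and the obstacles bound $u_\rho$ itself. So a solution exists. By Theorem 1, all solutions belong to $C^{1,1}_{\rm loc}(\Omega)$.

In the dimensions covered by Theorem 2 this existence statement is false. For suitable $g$, the only solution is discontinuous.

### 3.2. THE ADHESIVE PLATE BETWEEN TWO SUPPORTS

The bending form of a Kirchhoff plate with Poisson ratio $\sigma$ is a positive multiple of
$$\int_\Omega\big[(1-\sigma)\nabla^2u\cdot\nabla^2w+\sigma\,\Delta u\,\Delta w\big]dx .$$
For compactly supported $w$ this equals $\int_\Omega\nabla^2u\cdot\nabla^2w\,dx$. So the model of [11, Section 3.4], with the constraint $\varphi\le u\le\psi$, a bounded load and an adhesive law satisfying (j), is a case of (P) with $m=N=2$.

If the supports are $C^{1,1}$, every equilibrium, stable or not, has locally bounded bending moments. The bound does not deteriorate as the supports approach each other, and it depends on the adhesive only through $L$. For the plate without adhesive, the boundedness goes back to [3].

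### 3.3. OPTIMAL CONTROL WITH BILATERAL STATE CONSTRAINTS

Let $\Omega\subset\mathbf R^N$ be smooth and bounded, $y_d\in L^\infty(\Omega)$ and $\gamma>0$. Consider the problem of minimizing
$$\tfrac12\|y-y_d\|_2^2+\tfrac\gamma2\|z\|_2^2\quad\text{subject to}\quad-\Delta y=z,\quad y\in H_0^1(\Omega),\quad\varphi\le y\le\psi .$$
Assume that $\varphi,\psi\in C^{1,1}(\overline\Omega)$ and that an admissible pair exists.

The optimal state lies in $H^2(\Omega)$ and solves (P) with $m=2$ and $j(x,y)=(y-y_d(x))^2/(2\gamma)$. Since $N_2=\infty$, the optimal state is locally $C^{1,1}$ and the optimal control is locally bounded, in every dimension.
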